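# The Limits of Adaptive Bagging under Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a learner can gain by curating bags adaptively when each bag count is released with Laplace noise, as in the private version of PriorBoost. For halfspaces with Gaussian features and random label noise, we prove that the minimax error is of order
$$\min\left\{1,\ \frac{d}{n\varepsilon^2},\ \frac{d^{3/2}}{n\varepsilon\sqrt{\log d}}\right\}$$
for every sample size $n$, dimension $d\ge2$ and privacy budget $\varepsilon\le1$. The lower bound allows any number of rounds, any estimator, and weighted or overlapping bags. Two rounds of disjoint bags attain it. Curation therefore improves on the rate of random bags only when $\varepsilon\ll\sqrt{(\log d)/d}$, and it then remains a factor $\sqrt{d/\log d}$ short of unrestricted label differential privacy. For noisy labels and large samples, we also show that this improvement requires adaptivity.

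## 1 Introduction

In many prediction tasks the features are available to the learner, while the labels are sensitive. One way to protect the labels is to group the samples into *bags* and release only a noisy count for each bag. If the bags are disjoint and the noise is Laplace, the release satisfies label differential privacy (label DP) [12].

Javanmard, Fahrbach and Mirrokni [17] proposed choosing the bags adaptively. Their algorithm, PriorBoost, uses the model from one round to form the bags of the next. They prove that its noisy version is private, and they test it on thresholded linear labels with Gaussian features. At a fixed privacy budget, large curated bags outperform both random bags and singletons, and the best bag size grows with the sample size.

That paper gives no error bound for the private mechanism. Its lower bound concerns one estimator for linear regression, with bags that ignore the data. This leaves open how far the approach can go. In particular, can well-chosen bags match a trusted curator who sees every label? We answer this question for Gaussian halfspaces, up to constant factors.

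### 1.1 Problem statement

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d)$ with $d\ge2$. For an unknown unit vector $\theta$, let $f_\theta(x)=\mathbf 1\{\langle\theta,x\rangle>0\}$. The label $y_i$ is $f_\theta(x_i)$, flipped independently with a known probability $\eta\in[0,1/2)$. The error of an estimate is
$$\operatorname{err}(\hat\theta,\theta)=\Pr_x\big(f_{\hat\theta}(x)\ne f_\theta(x)\big)=\angle(\hat\theta,\theta)/\pi .$$

Fix $\varepsilon\in(0,1]$. An algorithm is *$\varepsilon$-label DP* if changing one label changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

A *bag learner* sees all the features. It chooses disjoint bags $B_1,B_2,\dots$, each of which may depend on earlier answers, and receives
$$Z_t=\sum_{i\in B_t}y_i+\operatorname{Lap}(1/\varepsilon).\tag{1}$$
This is the mechanism of [17, Section 6].

Our main lower bound covers a larger class. An *aggregate learner* adaptively chooses weights $a_t\in\mathbb R^n$ and randomized maps $\mathcal M_t$ for $t=1,\dots,T$, with $T$ arbitrary. It receives $Z_t=\mathcal M_t(\langle a_t,y\rangle)$. We require
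$$\sum_t|a_{t,i}|\le1,\qquad \Pr(\mathcal M_t(z)\in O)\le e^{\varepsilon|z-z'|}\Pr(\mathcal M_t(z')\in O)\tag{2}$$
for all samples $i$, events $O$ and attainable sums $z,z'$. This class includes randomized response, the rounding of noisy means, and overlapping bags that split each sample's budget.

Throughout, $c$ and $C$ are positive constants that depend at most on $\eta$ and may change from line to line. We write $\Phi,\phi$ for the standard normal distribution function and density, and we set
$$r_*=\frac{d}{n\varepsilon}\min\left\{\frac1\varepsilon,\sqrt{\frac d{\log d}}\right\}.\tag{3}$$

### 1.2 Overview of our approach and contributions

A heuristic calculation suggests the rate. At error level $\alpha$, about $n\alpha$ samples have uncertain labels. Under a natural prior, the count of a well-chosen bag of $s$ such samples has variance about $s+s^2(\log d)/d$. Optimizing $s$ gives about $\varepsilon^2+\varepsilon\sqrt{(\log d)/d}$ nats per sample. The learner needs order $d$ nats, which leads to (3).

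The difficulty is that an adaptive learner exploits the *posterior* variance, which can be much larger. The counts are also discontinuous functions of $\theta$, on bags chosen after seeing the features. Our key step is a uniform curvature bound: for any bounded weighting of the smoothed labels, a single matrix of small Frobenius norm controls all the Taylor remainders that we need. We combine this bound with side information that keeps the posterior covariance small.

Our contributions are the following.

- **Lower bound for adaptive bags.** In Section 3, we prove that every aggregate learner has error $\Omega(\min\{1,r_*\})$. To our knowledge, the best earlier bound that applies to these learners is the bound of order $d/(n\varepsilon)$ for all label DP algorithms.

- **Separation from non-adaptive bags.** In Section 4, we show that bags chosen from the features alone have error $\Omega(d/(n\varepsilon^2))$ when $\eta>0$, $d\ge3$ and $n$ is large. Random bags already attain this rate.

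- **An optimal two-round algorithm.** In Section 5, we attain $O(r_*)$ with mechanism (1). Once $n\ge Cd/\varepsilon^2$, all bags have size $\lceil\varepsilon^{-2}\rceil$.

For noisy labels, $d\ge3$ and large $n$, the minimax rates are therefore as follows.

| Access to the labels | Minimax error |
|---|---|
| Non-adaptive bags | $d/(n\varepsilon^2)$ |
| Adaptive bags | $\min\{d/(n\varepsilon^2),\ d^{3/2}/(n\varepsilon\sqrt{\log d})\}$ |
| Any $\varepsilon$-label DP algorithm | $d/(n\varepsilon)$ |

### 1.3 Other related work

Agarwal et al. [1] give upper bounds for linear regression from private curated bags, and Brahmbhatt et al. [9] obtain approximate label DP from randomly weighted aggregates. Busa-Fekete et al. [10] compare noisy random bags with randomized response experimentally. Without privacy noise, random bags are studied for Gaussian halfspaces in [8] and for general classes in [11]. Chua et al. [13] prove tight bounds for convex optimization when each label is randomized separately. None of these works gives a lower bound for adaptively curated bags.

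The closest algorithmic work is that of Balcan and Feldman [5], who learn halfspaces privately from Laplace-noised averages inside shrinking bands. We use the same localization idea, which goes back to margin-based active learning [4]. To obtain the optimal dependence on $d$, we split the band into the cells used in cross-polytope hashing [2].

Hardt and Talwar [16] show that Laplace noise can lose a factor close to $\sqrt d$ on $d$ fixed linear queries. Arias-Castro, Candès and Davenport [3] bound the value of adaptive measurements of a linear model. In our setting the queries are adaptive and their means are nonlinear in the parameter.

Our proof borrows three ideas. Revealing side information to decorrelate a posterior is known as pinning [20, 21]; see also [14]. The signed sums in Section 3 are a form of sequential Rademacher complexity [22]. The greedy construction in Lemma B.2 is in the spirit of weak regularity [15].

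## 2 Warm-up: The central model and random bags

We begin with two benchmarks. The proofs for this section are in Appendix A.

The first benchmark follows from standard arguments for label DP [6, 12] and the exponential mechanism [19]. We include a proof to have a version without logarithmic factors.

**Proposition 2.1.** *Some $\varepsilon$-label DP algorithm has error at most $Cd/(n\varepsilon)$ with probability at least $0.9$, for every $\theta$. Every $\varepsilon$-label DP algorithm has error at least $c\min\{1,d/(n\varepsilon)\}$ with probability at least $1/2$, for some $\theta$.*

The next lemma measures how well one answer distinguishes two hypotheses.

**Lemma 2.2.** *Consider a bag of size $s$ whose noiseless labels sum to $j$. Let $K(j)$ be the law of its answer under a map satisfying (2). Then*
$$\mathrm{KL}(K(j)\|K(j'))\le2\varepsilon^2(j-j')^2 .$$
*If $\eta>0$, this divergence is also at most $C(j-j')^2/s$.*

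The two bounds agree in order at $s=\varepsilon^{-2}$, which is the bag size we use.

**Theorem 2.3.** *With random bags of size $\lceil\varepsilon^{-2}\rceil$ and mechanism (1), some estimator satisfies $\mathbb E\operatorname{err}(\hat\theta,\theta)\le Cd/(n\varepsilon^2)$ for every $\theta$.*

## 3 Lower bound for adaptive bags

We now state the main result. The proofs for this section are in Appendix B, and all constants in it are absolute.

**Theorem 3.1.** *Let $n\ge1$, $d\ge2$, $\varepsilon\in(0,1]$ and $\eta\in[0,1/2)$. For every aggregate learner there is a unit vector $\theta$ such that*
$$\Pr\big(\operatorname{err}(\hat\theta,\theta)\ge c\min\{1,r_*\}\big)\ge1/2 .$$

### 3.1 The hard instance

Put $p=d-1$. For a small constant $\gamma\in(0,1)$, chosen last, let
$$N=\gamma^2\min\left\{\frac p{\varepsilon^2},\frac{p^{3/2}}{\varepsilon\sqrt{\log p}}\right\},\qquad\alpha=\frac Nn.\tag{4}$$
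We may assume that $p$ is large and $p\le N\le n$ (see Appendix B.7). The constants in the lemmas below do not depend on $\gamma$.

Draw $v$ uniformly from $V=\{\pm p^{-1/2}\}^p$ and set $\theta_v=(1,\alpha v)/\sqrt{1+\alpha^2}$. Write $x_i=(x_{i,0},x_i')$ and define
$$b_i=|x_{i,0}|/\alpha,\qquad w_i=-\operatorname{sign}(x_{i,0})\,x_i'.$$
Then $w_i\sim\mathcal N(0,I_p)$ is independent of $b_i\ge0$, and $b_i$ has density at most $\alpha$. Define the *smoothed labels*
$$g_i(u)=\Phi\left(\frac{\langle u,w_i\rangle-b_i}{\sqrt{1-\|u\|^2}}\right)\ \text{ if }\|u\|<1,\qquad g_i(u)=\mathbf 1\{\langle u,w_i\rangle>b_i\}\ \text{ if }\|u\|=1.$$

Let $\mathcal F_0$ contain the features, the label flips and the learner's random seed. Given $\mathcal F_0$, each $y_i$ equals either $g_i(v)$ or $1-g_i(v)$, and we know which. We absorb these signs into $a_t$. Up to a known constant, the $t$-th sum is then $A_{a_t}(v)$, where
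$$A_\lambda(u)=\sum_i\lambda_ig_i(u).$$
We write the Taylor remainder of this function as
$$D_\lambda(u,u')=A_\lambda(u')-A_\lambda(u)-\langle\nabla A_\lambda(u),u'-u\rangle .$$

**Lemma 3.2 (Gradient and curvature).** *With probability at least $1-3e^{-p}$ over the features, the following hold for all $\lambda\in[-1,1]^n$.*

*(a) For $\|u\|\le1/4$, let $s(\lambda,u)=\sum_i|\lambda_i|(1+b_i)e^{\langle u,w_i\rangle-b_i}$. Then*
$$\|\nabla A_\lambda(u)\|^2\le C\big(s(\lambda,u)^2\log p+s(\lambda,u)(p+N/p)\big).$$

*(b) There is a matrix $H_\lambda\succeq0$ with $\|H_\lambda\|_F\le C(p\sqrt N+N\sqrt{\log p})$ such that*
$$D_\lambda(u,u')\le(u'-u)^{\mathsf T}H_\lambda(u'-u)$$
*whenever $\|u\|\le1/4$, and either $\|u'\|\le1/4$ or $u'\in V$.*

When this event fails, we replace all queries by zero.

### 3.2 Reducing to a correlation with random signs

Let $\operatorname{clip}(z)$ be the projection of $z$ onto $[-1,1]$, and put $\Psi(z)=z\operatorname{clip}(z)=\min\{z^2,|z|\}$. We describe an observer who sees the learner's answers and some additional information. Given $\mathcal F_{t-1}$, we obtain $\mathcal F_t$ in three steps.

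1. Reveal $Z_t$.
2. Let $Y_t=\varepsilon A_{a_t}(v)-z_t$, where the $\mathcal F_{t-1}$-measurable number $z_t$ is chosen so that $\mathbb E[\operatorname{clip}(Y_t)\mid\mathcal F_{t-1}]=0$. Using fresh randomness, reveal a sign $\sigma_t\in\{\pm1\}$ with mean $\operatorname{clip}(Y_t)/2$.
3. While the posterior covariance of $v$ has a unit eigenvector $e$ with eigenvalue above $25/p$, reveal the integer nearest to $\sqrt p\,\langle e,v-\mu\rangle$. Here $\mu$ is the current posterior mean.

Each pass through step 3 shrinks the finite support of the posterior, so the loop ends. For all $t\ge0$ we have
$$\operatorname{Cov}(v\mid\mathcal F_t)\preceq(25/p)I.\tag{5}$$
The sign $\sigma_t$ is fair given $\mathcal F_{t-1}$, so
$$\rho_t:=\mathbb E[\Psi(Y_t)\mid\mathcal F_{t-1}]=2\varepsilon\,\mathbb E[\sigma_tA_{a_t}(v)\mid\mathcal F_{t-1}].\tag{6}$$

Let $\mu_t=\mathbb E[v\mid\mathcal F_t]$. Let $\tau$ be the first time that $\|\mu_t\|>1/4$, or $T$ if there is no such time. The next lemma bounds the observer's progress, including what is learned in step 3.

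**Lemma 3.3.** *We have $p\,\mathbb E\|\mu_\tau\|^2\le C\,\mathbb E\sum_{t\le\tau}\min\{\rho_t,\sqrt{\rho_t}\}$.*

### 3.3 Bounding the correlation

The quantity $s_t=s(a_t,\mu_{t-1})$ is the effective size of the $t$-th bag. We discount large bags by setting
$$\bar s=\frac N{\gamma p},\qquad\kappa_t=\min\{1,\bar s/s_t\}\,\mathbf 1\{t\le\tau\}.$$

**Lemma 3.4.** *We have $\mathbb E\sum_ts_t\le4N$ and*
$$\mathbb E\sum_t\kappa_t\rho_t\le C\varepsilon\left(\sqrt{Np}+N\sqrt{\frac{\log p}{\gamma p}}\right).$$

For $t\le\tau$ we have $\min\{\rho_t,\sqrt{\rho_t}\}\le\kappa_t\rho_t+s_t/\bar s$. This is immediate if $\kappa_t=1$, and otherwise follows from $\sqrt\rho\le\kappa\rho+1/\kappa$. Lemmas 3.3 and 3.4 and the choice (4) now give
$$\mathbb E\|\mu_\tau\|^2\le C\gamma.\tag{7}$$
Thus the posterior mean is unlikely to leave a small ball around the origin. Appendix B.7 deduces Theorem 3.1 from this.

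**Remark 3.5.** The theorem also holds for labels $\mathbf 1\{\langle\theta,x_i\rangle+\zeta_i>0\}$, where the $\zeta_i$ are i.i.d. and independent of the features. This covers logistic regression and the Gaussian margin noise in the experiments of [17].

To see this, add the $\zeta_i$ to $\mathcal F_0$ and replace $x_{i,0}$ by $x_{i,0}+\sqrt{1+\alpha^2}\,\zeta_i$, which obeys the same density bound. The lower bound in Proposition 2.1 also persists. Along a great circle, $\langle\theta,x\rangle$ crosses any level at most twice, so two parameters disagree on a label with probability at most their angle divided by $\pi$.

## 4 Comparison with non-adaptive bagging

Call a bag learner *non-adaptive* if it chooses all its bags before receiving any answer. It may use the features in any way, and its bags may have any sizes. We prove the following in Appendix C.

**Theorem 4.1.** *Let $\eta>0$, $d\ge3$ and $n\ge(d/\varepsilon^4)^{(d-1)/(d-2)}$. For every non-adaptive bag learner there is a unit vector $\theta$ such that*
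$$\Pr\left(\operatorname{err}(\hat\theta,\theta)\ge\frac{cd}{n\varepsilon^2}\right)\ge\frac12 .$$
*The same holds if (1) is replaced by any maps that satisfy (2) and are chosen in advance.*

**Remark 4.2.** In this range, Theorem 2.3 shows that random bags are optimal among non-adaptive bags. Randomized response is the case of singleton bags, so it does no better. Together with the next section, this shows that adaptivity is worth a factor of order $\max\{1,\varepsilon^{-1}\sqrt{(\log d)/d}\}$.

## 5 Algorithm

Like PriorBoost, our algorithm uses an earlier model to form new bags. It selects samples near the current decision boundary. It then groups them by their direction *along* that boundary, since those directions carry the remaining information about $\theta$.

For $w\sim\mathcal N(0,I_p)$ with $p=d-1$, let $M=\mathbb E\|w\|_\infty\asymp\sqrt{\log d}$. Define
$$F_j(v)=\mathbb E\big[\Phi(\langle v,w\rangle)\,\big|\,w_j=\|w\|_\infty\big],\qquad\mathcal K=\left\{v:\|v\|\le\tfrac1{10},\ \|v\|_\infty\le\tfrac1{10M}\right\}.$$

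> **Algorithm 1 (Refinement round)**
>
> **Input:** a unit vector $\theta_0$, a width $h\in(0,1]$, a bag size $k$, and $n'$ fresh samples.
>
> 1. Draw a uniformly random orthonormal basis $e_1,\dots,e_p$ of $\theta_0^\perp$.
> 2. Keep each sample $x$ with probability $\exp\big(-\langle\theta_0,x\rangle^2(h^{-2}-1)/2\big)$.
> 3. Let $B_j$ consist of the first $k$ kept samples with $\langle e_j,x\rangle=\max_l|\langle e_l,x\rangle|$. If some bag cannot be filled, return $\theta_0$.
> 4. Get the answers $Z_j$ from (1), and set $\hat F_j=(Z_j/k-\eta)/(1-2\eta)$.
> 5. Let $\hat v$ minimize $\|F(v)-\hat F\|$ over $\mathcal K$.
> 6. Return the unit vector in the direction of $\theta_0+h\sum_j\hat v_je_j$.

**Lemma 5.1.** *There is a constant $C_0$ with the following property. If $k\ge\log d$, $n'h\ge C_0dk$ and $\angle(\theta_0,\theta)\le h/C_0$, then with probability at least $0.94$ the output of Algorithm 1 satisfies*
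$$\operatorname{err}(\hat\theta,\theta)\le Ch\sqrt{\frac d{\log d}}\left(\frac1{\sqrt k}+\frac1{k\varepsilon}\right).$$

Random bags supply a prior model $\theta_0$ that allows $h\asymp d/(n\varepsilon^2)$. One refinement round with $k=\lceil\varepsilon^{-2}\rceil$ then meets the lower bound. Appendix D proves this and supplies a different first round for small $n$.

**Theorem 5.2.** *For all $n$, $d\ge2$ and $\varepsilon\in(0,1]$, there is a bag learner with at most two rounds whose error is at most $Cr_*$ with probability at least $0.9$, for every $\theta$. If $n\ge Cd/\varepsilon^2$, all its bags have size $\lceil\varepsilon^{-2}\rceil$.*

**Remark 5.3.** For $n\ge Cd/\varepsilon^2$, a minimum bag size of up to $\varepsilon^{-2}$ costs only a constant factor. In this model, letting the bag size grow with $n$ gains at most a constant factor for the best learner. The same is true of using more than two rounds.

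## Conclusion

We have found the minimax rate for learning Gaussian halfspaces from adaptively curated private bags. Curation can reduce the dependence on the budget from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, which supports the gains observed in [17]. It then pays a factor $\sqrt{d/\log d}$ over the central model, and no choice of bags, weights, rounds or estimator removes this factor.

Our upper bounds use the Gaussian design and the known flip rate. The estimators do not minimize the event-level loss of [17], and we make no claim about their running time. The lower bound concerns pure privacy and does not cover Gaussian noise under approximate DP.

## A Missing analysis from Section 2

We use the standard fact that $|\log(dP/dQ)|\le z$ implies
$$\mathrm{KL}(P\|Q)\le\min\{z,z(e^z-1)\}\le2\Psi(z).\tag{8}$$
We also use the following form of Fano's inequality.

**Lemma A.1.** *Let $G_0,G_1\sim\mathcal N(0,I_d)$ be independent, let $\alpha\in(0,1]$, and let $\theta$ be the direction of $G_0+\alpha G_1$. If $I(G_1;\hat\theta\mid G_0)\le C_1d$, then $\operatorname{err}(\hat\theta,\theta)\ge c\alpha$ with probability at least $1/2$. Here $c$ depends only on $C_1$.*

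*Proof.* Let $S$ be the event that $G_0+\alpha G_1$ lies within distance $c_1\alpha\sqrt{d-1}$ of the line spanned by $\hat\theta$. For fixed $G_0$ and $\hat\theta$, a volume bound shows that $S$ has probability at most $(c_1\sqrt e)^{d-1}$. Fano's inequality gives
$$\Pr(S)\le\frac{C_1d+\log2}{(d-1)\log(1/(c_1\sqrt e))}\le\frac14$$
for small $c_1$. Also, $\|G_0+\alpha G_1\|^2\le8d$ with probability at least $3/4$. If this holds and $S$ fails, then $\sin\angle(\hat\theta,\theta)\ge c_1\alpha/4$. ∎

### A.1 Proof of Proposition 2.1

For the lower bound, take $\alpha=\min\{1,d/(n\varepsilon)\}$ in Lemma A.1. The classifiers $f_\theta$ and $f_{G_0}$ disagree on each sample with probability $\arctan(\alpha)/\pi\le\alpha$. Condition on the features and flips. By group privacy, the divergence between the output laws under these two classifiers is at most $\varepsilon$ times the number of disagreements. Hence $I(G_1;\hat\theta\mid G_0)\le\varepsilon n\alpha\le d$.

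For the upper bound, assume $\delta_0=d/(n\varepsilon)\le1$. Let $L(\vartheta)$ count the training mistakes of $f_\vartheta$, and put $\beta=(1-2\eta)\varepsilon/2$. Sampling from the density proportional to $e^{-\beta L}$ on the sphere is $\varepsilon$-label DP. Write $\Delta(\vartheta)=L(\vartheta)-L(\theta)$. If $\operatorname{err}(\vartheta,\theta)=\delta$, then
$$\mathbb Ee^{-\beta\Delta(\vartheta)}\le\exp\big(n\delta(\beta^2-(1-2\eta)\beta)\big)\le e^{-c\varepsilon n\delta}.$$

Let $\nu$ be the volume of the cap $\{\delta\le\delta_0\}$. The average of $|\Delta|$ over this cap has expectation at most $n\delta_0$. By the inequalities of Markov and Jensen, $\int e^{-\beta\Delta}\ge\nu e^{-10d}$ with probability at least $0.95$.

The cap $\{\delta\le j\delta_0\}$ has volume at most $j^d\nu$. For a large integer $C$, it follows that
$$\mathbb E\int_{\delta>C\delta_0}e^{-\beta\Delta}\le\nu\sum_{j\ge C}(j+1)^de^{-cjd}\le\nu e^{-20d}.$$
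The error therefore exceeds $C\delta_0$ with probability at most $0.05+e^{-10d}$. ∎

### A.2 Proof of Lemma 2.2

Put $\Delta=|j-j'|$, and assume $\Delta\ge1$. We may take the two noiseless label vectors to differ in exactly $\Delta$ positions. With the same flips, their noisy sums differ by at most $\Delta$. The first bound follows from (2) and (8).

For the second bound, at least half of the other $s-\Delta$ positions share a noiseless label. By symmetry, suppose that it is $0$. Form $\Delta$ disjoint groups, each consisting of one differing position and $q-1$ of these common positions, where
$$q=1+\left\lfloor\frac{s-\Delta}{2\Delta}\right\rfloor\ge\frac s{3\Delta}.$$

Under one hypothesis, a group has i.i.d. Bernoulli$(\eta)$ labels. Under the other, one label is Bernoulli$(1-\eta)$, and randomizing its position does not change the law of the group sum. The likelihood ratio of the group sum is thus an average of $q$ i.i.d. variables with mean one and values in $[\eta/(1-\eta),(1-\eta)/\eta]$. It has variance at most $C/q$ and is bounded below, so the divergence in either direction is at most $C/q$. Adding over the groups and applying data processing gives $C\Delta/q\le3C\Delta^2/s$. ∎

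### A.3 Proof of Theorem 2.3

Let $k=\lceil\varepsilon^{-2}\rceil$, and assume $n\ge k$. Let $P_\theta$ be the joint law of the features and the answer of one bag. We first show that
$$c\operatorname{err}(\theta,\theta')\le\operatorname{Hel}^2(P_\theta,P_{\theta'})\le4\operatorname{err}(\theta,\theta'),\tag{9}$$
where $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Put $\delta=\operatorname{err}(\theta,\theta')$. The difference $\Delta$ of the noiseless counts is a sum of $k$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $\delta$. Hence $\mathbb E\Delta^2=k\delta$ and $\mathbb E\Delta^4\le4k^2\delta$. The upper bound in (9) follows from Lemma 2.2 and $\operatorname{Hel}^2\le\mathrm{KL}$.

By Cauchy–Schwarz, two laws with means $z$ apart and variances at most $\sigma^2$ satisfy $\operatorname{Hel}^2\ge z^2/(4\sigma^2+z^2)$. Given the features, we have $z=(1-2\eta)|\Delta|$ and $\sigma^2\le k/4+2/\varepsilon^2\le3k$. Therefore
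$$\frac{\operatorname{Hel}^2(P_\theta,P_{\theta'})}{(1-2\eta)^2}\ge\mathbb E\frac{\Delta^2}{12k+\Delta^2}\ge\frac{(\mathbb E\Delta^2)^2}{\mathbb E[\Delta^2(12k+\Delta^2)]}\ge\frac\delta{16}.$$

We now use the theorem of Le Cam and Birgé [7, 18]. Suppose that every Hellinger ball in a model can be covered by $e^{D}$ balls of half its radius, with $D\ge1$. Then some estimator based on $m$ i.i.d. observations has squared Hellinger risk $O(D/m)$. By (9) and volume comparison on the sphere, our model has $D\le Cd$. Take $m=\lfloor n/k\rfloor$ and apply (9) again. ∎

## B Missing analysis from Section 3

Let $(b,w)$ denote a generic sample, let $g$ be its smoothed label, and let $G\sim\mathcal N(0,1)$. The density bound on $b$ gives $n\,\mathbb EF(b)\le N\int_0^\infty F$ for every $F\ge0$.

For $\|u\|\le1/2$, $j\in\{1,2,3\}$ and vectors $\xi_l$ in the unit ball,
$$|\nabla^jg(u)[\xi_1,\dots,\xi_j]|\le Ce^{-|\langle u,w\rangle-b|}\prod_{l\le j}\big(1+|\langle\xi_l,w\rangle|\big).\tag{10}$$
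Indeed, write $g=\Phi(z)$, and note that $|z|\ge|\langle u,w\rangle-b|$. A derivative of $z$ in any of these directions is at most $C(1+|z|)$ times the corresponding factors in the product. The chain rule then leaves a polynomial in $|z|$ times $\phi(z)$, which is at most $Ce^{-|z|}$.

### B.1 Uniform bounds on sums over the sample

**Lemma B.1.** *Let $F(b,z)$ be convex and nondecreasing in $z\ge0$, with $0\le F(b,z)\le C_1(1+z^2)$. With probability at least $1-e^{-p}$,*
$$\sup_{\|\xi\|\le1}\sum_iF(b_i,|\langle\xi,w_i\rangle|)\le C\left(p+n\,\mathbb E\big[F(b,2|G|)e^{G^2/4}\big]\right),$$
*where $C$ depends only on $C_1$.*

*Proof.* The sum is convex in $\xi$. The unit ball lies in the convex hull of at most $5^p$ vectors of norm $2$, so it suffices to treat these vectors. With $c=1/(16C_1)$ and $F=F(b,2|G|)$, we have $e^{cF}-1\le cFe^{cF}\le CFe^{G^2/4}$. Apply the exponential Markov inequality and a union bound. ∎

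We apply the lemma twice. First take $F=(z-b-6\sqrt{\log p})_+^2$. The Gaussian tail gives $\mathbb E[F(b,2|G|)e^{G^2/4}\mid b]\le Ce^{-b^2/32}/p$. Hence
$$\sup_{\|\xi\|\le1}\sum_i\big(|\langle\xi,w_i\rangle|-b_i-6\sqrt{\log p}\big)_+^2\le C(p+N/p).\tag{11}$$

For the second application, write $R_\xi(w)=1+|\langle\xi,w\rangle|$. We claim that, simultaneously for all $\delta>0$,
$$\sup_{\|\xi\|\le1}\sum_i\min\big\{\delta e^{4R_\xi(w_i)-b_i},\,R_\xi(w_i)^2\big\}\le C(\delta N+p).\tag{12}$$
The left side is increasing in $\delta$, and its ratio to $\delta$ is decreasing. It therefore suffices to treat $\delta=p/N$.

Let $\varphi(z)=e^z$ for $z\le0$ and $\varphi(z)=1+z+z^2/2$ for $z\ge0$. This function is convex, increasing and at most $e^z$. Considering $4R\le z$ and $4R>z$ separately shows that
$$\min\{e^{4R-z},R^2\}\le2\varphi(5R-z).$$
Lemma B.1 with $F(b,z)=\varphi(5+5z-b-\log(N/p))$ now proves (12), because $F(b,z)\le(p/N)e^{5+5z-b}$.

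### B.2 Proof of Lemma 3.2(a)

Write $s=s(\lambda,u)$ and $\omega_i=|\lambda_i|e^{-|\langle u,w_i\rangle-b_i|}$. Then $\omega_i\le1$ and $\sum_i\omega_i(1+b_i)\le s$, so $\sum_i\omega_i^2\le s$. For a unit vector $\xi$, inequalities (10) and (11) and Cauchy–Schwarz give
$$|\langle\nabla A_\lambda(u),\xi\rangle|\le C\sum_i\omega_i\big(1+|\langle\xi,w_i\rangle|\big)\le Cs\sqrt{\log p}+C\sqrt{s(p+N/p)}.\qquad∎$$

### B.3 A regularity lemma

The next lemma says that every function $A_\lambda$ essentially depends on few directions. Put $\Gamma_L=\sqrt{Np}+N/\sqrt L$.

**Lemma B.2.** *Outside an event of probability $e^{-p}$, inequality (12) implies the following. For every $\lambda\in[-1,1]^n$, there are orthogonal projections $0=P_1\preceq P_2\preceq\cdots$ with $\operatorname{rank}P_L\le6L$ such that*
$$\begin{aligned}
|A_\lambda(v)-A_\lambda(P_Lv)|&\le C\Gamma_L,\\
|\nabla A_\lambda(u)[\xi]-\nabla A_\lambda(P_Lu)[P_L\xi]|&\le C\Gamma_L\|\xi\|,\\
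|\nabla^2A_\lambda(u)[\xi,\xi]-\nabla^2A_\lambda(P_Lu)[P_L\xi,P_L\xi]|&\le C\Gamma_L\|\xi\|^2
\end{aligned}$$
*for all $L\ge1$, $v\in V$, $\|u\|\le1/2$ and $\xi\in\mathbb R^p$.*

*Proof.* For a subspace $U$ with projection $P$, let $\mathbb E_U$ denote conditional expectation given $(b,Pw)$. We have
$$g(u)=\Pr_G\big(\langle u,w\rangle+\sqrt{1-\|u\|^2}\,G>b\big),$$
and hence $\mathbb E_Ug(u)=g(Pu)$. Differentiating, which (10) justifies, gives
$$\mathbb E_U\nabla^jg(u)[\xi,\dots,\xi]=\nabla^jg(Pu)[P\xi,\dots,P\xi],\qquad j=1,2.$$
All three differences in the lemma thus have the form
$$\Delta_U(\psi)=\sum_i\lambda_i\,(\psi-\mathbb E_U\psi)(b_i,w_i).$$
By homogeneity, we may assume $\|\xi\|\le1$.

*Step 1: Small functions.* Call $\psi(b,w)$ *$\delta$-small* if there is a set $\Xi$ of at most six vectors in the unit ball such that $\psi$ depends on $w$ only through its projection onto $\operatorname{span}\Xi$, and
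$$|\psi|\le C\min\{\delta e^{2R-b},R^2\},\qquad R=\max_{\xi\in\Xi}R_\xi(w).$$
Each $g(v)$ with $v\in V$ is $1$-small.

For $\zeta=(u,\xi)$, let $\psi^j_\zeta=\nabla^jg(u)[\xi,\dots,\xi]$, where $j\in\{1,2\}$. Measure the distance between $\zeta$ and $\zeta'$ by $\max\{\|u-u'\|,\|\xi-\xi'\|\}$. If this distance is at most $\delta$, then $\psi^j_\zeta-\psi^j_{\zeta'}$ is $\delta$-small. This follows from (10) and the mean value theorem, with
$$\Xi=\{u,\ u',\ \xi,\ \xi',\ (u-u')/\delta,\ (\xi-\xi')/\delta\}.$$

For every $\delta$-small $\psi$, every subspace $U$ and every $\beta>0$, we claim that
$$\sum_i\mathbb E_U|\psi|(b_i,w_i)\le C(\delta N+p),\qquad\sum_i\mathbb E_U\Psi(\beta\psi)(b_i,w_i)\le C(\beta^2\delta^2N+\beta p).\tag{13}$$
For $U=\mathbb R^p$, this follows from (12), since $\Psi(\beta\psi)\le C\beta\min\{\beta\delta^2e^{4R-b},R^2\}$. For general $U$, note that increasing $R_\xi$ by $z\ge0$ multiplies a summand of (12) by at most $e^{4z}$. Applying $\mathbb E_U$ to the summand for $\xi$ therefore gives at most $C$ times the summand for $P\xi$.

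*Step 2: A finite dictionary.* Let $\bar q=\lceil\log_2(N/p)\rceil$. For $0\le q\le\bar q$, choose a $2^{-q}$-net $\mathcal Z_q$ of the pairs $\zeta$, with $\mathcal Z_0=\{(0,0)\}$ and $|\mathcal Z_q|\le(3\cdot2^q)^{2p}$.

Level $0$ of the dictionary consists of the functions $\pm g(v)$ with $v\in V$. Level $q\ge1$ consists of the functions
$$\pm2^{q/2}(\psi^j_\zeta-\psi^j_{\zeta'}),$$
where $j\in\{1,2\}$, and $\zeta\in\mathcal Z_q$ and $\zeta'\in\mathcal Z_{q-1}$ are at distance at most $3\cdot2^{-q}$. Level $q$ has at most $e^{C_2(q+1)p}$ elements. We give each of them the weight $\omega=q+1$.

Fix $L$ and put $\beta=\Gamma_L/N$. Then $\beta^2N\ge p$ and $\beta^2L\ge1$. For a dictionary element $\psi$ of weight $\omega$, the function $X=\beta\omega\psi$ satisfies
$$\mathbb E[X^2\mid b]\le C\beta^2e^{-b},\qquad\sum_i\mathbb E_U\Psi(X)(b_i,w_i)\le C\omega\beta^2N.\tag{14}$$
The first bound follows from smallness and $\omega^22^{-q}\le C$. The second also uses (13) and $2^{q/2}p\le\sqrt{2Np}\le\sqrt2\,\beta N$.

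*Step 3: Concentration along sequences.* Fix dictionary elements $\psi_1,\dots,\psi_L$ with weights $\omega_\ell$, and put $X_\ell=\beta\omega_\ell\psi_\ell$. Let $U_\ell$ be the span of the sets $\Xi$ of the first $\ell$ elements, with $U_0=\{0\}$. Write $\mathbb E_\ell=\mathbb E_{U_\ell}$. For one sample, define
$$S=\sum_\ell\big(\operatorname{clip}X_\ell-\mathbb E_{\ell-1}\operatorname{clip}X_\ell\big),\qquad W=\sum_\ell\mathbb E_{\ell-1}\Psi(X_\ell),\qquad\Lambda=(|S|-W)_+ .$$

The sum $S$ is a martingale. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm S-W}\le1$. The nonnegative function $\chi(z)=e^z-1-z$ therefore satisfies
$$\mathbb E\chi(\Lambda)\le\mathbb E\chi(S-W)+\mathbb E\chi(-S-W)\le2\,\mathbb EW .$$
The first bound in (14) gives $\mathbb E[S^2\mid b]\le\mathbb E[W\mid b]\le CL\beta^2e^{-b}$. Hence
$$n(\mathbb Ee^\Lambda-1)\le n(\mathbb E|S|+2\,\mathbb EW)\le CN(\beta\sqrt L+\beta^2L)\le CL\beta^2N .$$

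By independence of the samples,
$$\sum_i\Lambda(b_i,w_i)\le CL\beta^2N+(C_2+2)p\sum_\ell\omega_\ell$$
except with probability $\exp(-(C_2+2)p\sum_\ell\omega_\ell)$. Summed over all sequences of all lengths, these probabilities are at most $\sum_{L\ge1}(2e^{-2p})^L\le e^{-p}$. We work outside this exceptional event.

Because $|z-\operatorname{clip}z|\le\Psi(z)$, we have
$$\Big|\sum_\ell(X_\ell-\mathbb E_{\ell-1}X_\ell)\Big|\le\Lambda+2W+\sum_\ell\Psi(X_\ell).$$
Sum over the samples, apply the second bound in (14), and divide by $\beta$. For every sequence and every $\lambda\in[-1,1]^n$, we obtain
$$\sum_{\ell\le L}\omega_\ell\,\Delta_{U_{\ell-1}}(\psi_\ell)\le C\Gamma_L\sum_{\ell\le L}\omega_\ell.\tag{15}$$

*Step 4: Greedy selection and chaining.* Given $\lambda$, choose each $\psi_\ell$ to maximize $\Delta_{U_{\ell-1}}$ over the dictionary. By (15), the smallest of the first $L$ maxima is at most $C\Gamma_L$. Let $\ell(L)\le L$ be the first index that attains it, and let $P_L$ project onto $U=U_{\ell(L)-1}$. Since $\ell(L)$ is nondecreasing, the projections are nested. The dictionary is closed under negation, so $|\Delta_U|\le C\Gamma_L$ on all of it. This proves the first inequality of the lemma.

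For the other two, let $\zeta_q$ be a nearest point to $\zeta$ in $\mathcal Z_q$. As $\psi^j_{\zeta_0}=0$,
$$\psi^j_\zeta=\sum_{q=1}^{\bar q}\big(\psi^j_{\zeta_q}-\psi^j_{\zeta_{q-1}}\big)+\big(\psi^j_\zeta-\psi^j_{\zeta_{\bar q}}\big).$$
The sum contributes at most $C\Gamma_L\sum_q2^{-q/2}$ to $|\Delta_U|$. The last term is $(p/N)$-small, so by (13) it contributes at most $Cp\le C\Gamma_L$. ∎

### B.4 Proof of Lemma 3.2(b)

Let $J=\lceil\log_2p\rceil$. Put $\Pi_j=P_{2^j}$ for $0\le j\le J$, so that $\Pi_0=0$, and put $\Pi_{J+1}=I$. We show that a constant multiple of
$$H=\sum_{j=0}^J\Gamma_{2^j}\Pi_{j+1}$$
has the required properties.

The projections are nested and $\operatorname{rank}\Pi_{j+1}\le12\cdot2^j$. With $h_j=2^{j/2}\Gamma_{2^j}=2^{j/2}\sqrt{Np}+N$, we get
$$\|H\|_F^2\le12\sum_{j,l}h_jh_l\,2^{-|j-l|/2}\le C\sum_jh_j^2\le C(p^2N+N^2\log p).$$

Write $\xi=u'-u$. Let $z$ lie in the range of $\Pi_j$, with $\|z\|\le1/2$. For each $l<j$, apply the Hessian inequality of Lemma B.2 to the pair $(\Pi_{l+1}z,\Pi_{l+1}\xi)$ with $L=2^l$. The differences telescope, and so
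$$\nabla^2A_\lambda(z)[\Pi_j\xi,\Pi_j\xi]\le C\sum_{l<j}\Gamma_{2^l}\|\Pi_{l+1}\xi\|^2\le C\,\xi^{\mathsf T}H\xi .$$
By Taylor's theorem,
$$D_\lambda(\Pi_ju,\Pi_ju')\le C\,\xi^{\mathsf T}H\xi\qquad\text{whenever }\|\Pi_ju\|,\|\Pi_ju'\|\le1/2.\tag{16}$$
Taking $j=J+1$ settles the case $\|u'\|\le1/4$.

Now let $u'\in V$, so that $3/4\le\|\xi\|\le5/4$. Let $j\le J$ be the largest index with $\|\Pi_j\xi\|\le1/4$. Then (16) applies to $j$. By Lemma B.2, each of the three terms of $D_\lambda(u,u')$ changes by at most $C\Gamma_{2^j}$ under projection by $\Pi_j$. For the term $A_\lambda(u)$, this follows by integrating the gradient inequality along the segment from $0$ to $u$. Finally, $\|\Pi_{j+1}\xi\|>1/4$ gives $\Gamma_{2^j}\le16\,\xi^{\mathsf T}H\xi$. ∎

### B.5 Proof of Lemma 3.3

Comparison with a geometric law shows that an integer random variable $J$ has entropy
$$\operatorname{Ent}(J)\le\log\big(2e(1+\mathbb E|J|)\big).\tag{17}$$

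Condition on $\mathcal F_{t-1}$, and let $I_t$ be the mutual information between $v$ and $(Z_t,\sigma_t)$. The law of this pair depends on $v$ only through $Y_t$. For two values $Y,Y'$, the log-likelihood ratio is at most $2|Y-Y'|$ in absolute value. This uses (2) and the fact that $\log(1\pm z/2)$ is $1$-Lipschitz on $[-1,1]$. If $Y_t'$ is an independent copy of $Y_t$, then (8) gives
$$I_t\le2\,\mathbb E\Psi(2|Y_t-Y_t'|)\le C\rho_t .$$

Let $J$ be the integer nearest to $Y_t$. Given $J$, the log-likelihood ratios are at most $2$, so $I_t\le\operatorname{Ent}(J)+2$. Since $\mathbb E|Y_t|\le1+\rho_t$, inequality (17) gives $I_t\le C\sqrt{\rho_t}$ when $\rho_t\ge1$. In all cases, $I_t\le C\min\{\rho_t,\sqrt{\rho_t}\}$.

Next consider one pass through step 3. Let $s^2>25$ be the posterior variance of $\sqrt p\,\langle e,v-\mu\rangle$. By (17), the pass reveals at most
$$\log(2e(2+s))\le\tfrac14(s^2-\tfrac14)$$
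nats. The variance that remains is at most $1/4$. The resulting change $\Delta\mu$ in the posterior mean thus satisfies $p\,\mathbb E\|\Delta\mu\|^2\ge s^2-1/4$.

Successive changes in the posterior mean are orthogonal. Hence all passes up to time $\tau$ together reveal at most $\frac p4\mathbb E\|\mu_\tau\|^2$ nats. On the other hand, the prior is a product measure, so Pinsker's inequality in each coordinate gives $I(v;\mathcal F_\tau)\ge\frac p2\mathbb E\|\mu_\tau\|^2$. By the chain rule,
$$\frac p2\,\mathbb E\|\mu_\tau\|^2\le\mathbb E\sum_{t\le\tau}I_t+\frac p4\,\mathbb E\|\mu_\tau\|^2 .$$
Rearranging proves the lemma. ∎

### B.6 Proof of Lemma 3.4

Conditional Jensen's inequality and (2) give
$$\mathbb E\sum_ts_t\le\mathbb E\sum_{t,i}|a_{t,i}|(1+b_i)e^{\langle v,w_i\rangle-b_i}\le n\sqrt e\,\mathbb E[(1+b)e^{-b}]\le4N .$$

Let $\lambda^{(t)}=\sum_{j\le t}\kappa_j\sigma_ja_j$ and $\lambda=\lambda^{(T)}$. By (2), $\lambda\in[-1,1]^n$. By (6),
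$$\mathbb E\sum_t\kappa_t\rho_t=2\varepsilon\,\mathbb EA_\lambda(v).$$

Let $\mathcal H_t$ be $\mathcal F_t$ with $v$ also revealed on the event $\{\tau\le t\}$. Put $u_t=\mathbb E[v\mid\mathcal H_t]$ and $\xi_t=u_t-u_{t-1}$. Thus $u_t=\mu_t$ before time $\tau$, and $u_t=v$ from time $\tau$ on. In particular, $\mathbb E\sum_t\|\xi_t\|^2=1$. The bound (5) also holds for $\mathcal H_t$. Since $\kappa_t=0$ for $t>\tau$, the sequence $\lambda^{(t)}$ is an $\mathcal H_t$-martingale.

Expand $A_\lambda(v)$ along the path $0=u_0,\dots,u_T=v$. The function $A_\lambda$ is linear in $\lambda$, so $\mathbb EA_\lambda(0)=0$. For the same reason, we may replace $\lambda$ by $\lambda^{(t)}$ in the expectation of the $t$-th increment. The term $\langle\nabla A_{\lambda^{(t-1)}}(u_{t-1}),\xi_t\rangle$ has conditional mean zero. This leaves
$$\mathbb EA_\lambda(v)=\mathbb E\sum_{t\le\tau}\kappa_t\sigma_t\langle\nabla A_{a_t}(u_{t-1}),\xi_t\rangle+\mathbb E\sum_{t\le\tau}D_{\lambda^{(t)}}(u_{t-1},u_t).\tag{18}$$

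For the first sum, use Cauchy–Schwarz, Lemma 3.2(a) and $\kappa_t^2s_t^2\le\bar s\,s_t$. Its expectation is at most
$$C\big(N\bar s\log p+Np+N^2/p\big)^{1/2}\le C\left(\sqrt{Np}+N\sqrt{\frac{\log p}{\gamma p}}\right).$$

For the second sum, let $\nu_t$ be the conditional law of $u_t$ given $\mathcal H_{t-1}$ and $\sigma_t$. These determine $\lambda^{(t)}$. The expectation of the second sum therefore equals
$$\mathbb E\sum_{t\le\tau}\int D_{\lambda^{(t)}}(u_{t-1},u')\,\nu_t(du')=\mathbb E\sum_{t\le\tau}\int D_\lambda(u_{t-1},u')\,\nu_t(du').$$
The equality holds because $\nu_t$ is $\mathcal H_t$-measurable and $\lambda^{(t)}$ is a martingale. Every remainder now involves the same $\lambda$, and every pair $(u_{t-1},u')$ is covered by Lemma 3.2(b).

Let $Q_t=\mathbb E[\xi_t\xi_t^{\mathsf T}\mid\mathcal H_{t-1}]$ and $Q=\sum_tQ_t$. For $t\le\tau$ the sign $\sigma_t$ is fair, so
$$\int(u'-u_{t-1})(u'-u_{t-1})^{\mathsf T}\,\nu_t(du')\preceq2Q_t .$$
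The second term of (18) is thus at most $C(p\sqrt N+N\sqrt{\log p})\,\mathbb E\|Q\|_F$. Finally, (5) gives
$$\mathbb E\|Q\|_F^2\le2\,\mathbb E\sum_t\operatorname{tr}\Big(Q_t\sum_{j\ge t}Q_j\Big)=2\,\mathbb E\sum_t\operatorname{tr}\big(Q_t\operatorname{Cov}(v\mid\mathcal H_{t-1})\big)\le\frac{50}p .$$
So the second term is at most $C(\sqrt{Np}+N\sqrt{(\log p)/p})$. ∎

### B.7 Proof of Theorem 3.1

Choose $\gamma$ so that (7) implies $\Pr(\|\mu_\tau\|>1/4)\le0.1$.

We first dispose of the excluded cases. If $p$ is below a large constant, or if $N<p$, then $r_*\le Cd/(n\varepsilon)$. Condition (2) makes the learner $\varepsilon$-label DP, so Proposition 2.1 gives the result. If $n<N$, we add unused samples until there are $\lceil N\rceil$. We may thus assume that $p$ is large, $p\le N\le n$, and $\alpha\ge c\min\{1,r_*\}$.

Let $\hat v\in V$ minimize $\angle(\hat\theta,\theta_{\hat v})$. With probability at least $0.9$, we have $\tau=T$ and $\|\mu_T\|\le1/4$. On this event, (5) and Chebyshev's inequality give
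$$\Pr\big(\langle\hat v,v\rangle\ge1/2\mid\mathcal F_T\big)\le400/p\le0.1 .$$
We modified the learner only on an event of probability at most $3e^{-p}\le0.1$. For the original learner, it follows that $\|\hat v-v\|\ge1$ with probability at least $0.7$. In that case,
$$2\angle(\hat\theta,\theta_v)\ge\angle(\theta_{\hat v},\theta_v)\ge\|\theta_{\hat v}-\theta_v\|\ge\alpha/\sqrt2 .$$
Some fixed $v$ has at least the average probability, which proves the theorem. ∎

## C Missing analysis from Section 4

### C.1 Proof of Theorem 4.1

Apply Lemma A.1 with $\alpha=d/(n\varepsilon^2)\le1$. Condition on the features and the bags, which are independent of $(G_0,G_1)$. Let $\Delta_B$ count the samples in $B$ on which $f_\theta$ and $f_{G_0}$ disagree. Using the answers under $f_{G_0}$ as a reference law, Lemma 2.2 gives
$$I(G_1;\hat\theta\mid G_0)\le C\,\mathbb E\sum_B\min\{\varepsilon^2,1/|B|\}\,\Delta_B^2 .$$

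A disagreement at $x_i$ has probability at most $\alpha$. It requires $|\langle G_0,\bar x_i\rangle|\le\alpha|\langle G_1,\bar x_i\rangle|$, where $\bar x_i=x_i/\|x_i\|$. Let $\omega_{ij}$ be the angle between $x_i$ and $x_j$. The pair $(\langle G_0,\bar x_i\rangle,\langle G_0,\bar x_j\rangle)$ has density at most $1/(2\pi\sin\omega_{ij})$. Disagreements at both points therefore have probability at most $\alpha^2/\sin\omega_{ij}$.

Expand $\Delta_B^2$. Use the factor $\varepsilon^2$ on the diagonal terms and $1/|B|$ on the others. This gives
$$I(G_1;\hat\theta\mid G_0)\le C\varepsilon^2n\alpha+C\alpha^2\sum_i\mathbb E\max_{j\ne i}\frac1{\sin\omega_{ij}} .$$

The variable $\sin^2\omega_{ij}$ has law Beta$(\frac{d-1}2,\frac12)$, which stochastically dominates Beta$(\frac{d-1}2,1)$. Hence $\Pr(\sin\omega_{ij}\le z)\le z^{d-1}$. For $d\ge3$, each expected maximum is at most
$$\int_0^\infty\min\{1,nz^{-(d-1)}\}\,dz\le2n^{1/(d-1)}.$$
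The information is thus at most $Cd+Cd^2\varepsilon^{-4}n^{-(d-2)/(d-1)}$. By the assumption on $n$, this is at most $Cd$, and Lemma A.1 applies. ∎

## D Missing analysis from Section 5

### D.1 Proof of Lemma 5.1

*Inverting the map $F$.* We first show that
$$\|F(v)-F(v')\|\ge\tfrac M4\|v-v'\|\qquad\text{for }v,v'\in\mathcal K.\tag{19}$$
Let $\mathbb E_j$ denote expectation given $w_j=\|w\|_\infty$. Then $\mathbb E_jw_j=M$. The Gaussian Poincaré inequality gives $\mathbb E_jw_j^2\le M^2+1\le3M^2$. Given also the value of $w_j$, the other coordinates are independent and symmetric, with variance at most $1$.

The Jacobian of $F$ has entries $J_{jl}=\mathbb E_j[\phi(\langle v,w\rangle)w_l]$. Since $\phi$ is $\frac14$-Lipschitz, for $v\in\mathcal K$ we have
$$J_{jj}\ge\phi(0)M-\tfrac14\big(3M^2|v_j|+M\|v\|\big)\ge0.29M .$$
For a vector $\xi$, put $Y=\sum_{l\ne j}v_lw_l$ and $Y'=\sum_{l\ne j}\xi_lw_l$. Since $\phi$ is even, $\mathbb E_j[\phi(Y)Y']=0$. Hence
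$$\Big|\sum_{l\ne j}J_{jl}\xi_l\Big|=\big|\mathbb E_j[(\phi(v_jw_j+Y)-\phi(Y))Y']\big|\le\tfrac14M|v_j|\,\|\xi\| .$$
It follows that $\xi^{\mathsf T}J\xi\ge(0.29-0.025)M\|\xi\|^2$. Integrating along segments in the convex set $\mathcal K$ proves (19).

*The true parameter lies in $\mathcal K$.* Write $\theta$ as the direction of $\theta_0+h\sum_jv_je_j$. Then $\|v\|\le2/C_0$. The direction of $v$ is uniform because the basis is random. Thus
$$M\,\mathbb E\|v\|_\infty=\|v\|\,M^2/\mathbb E\|w\|\le C\|v\| .$$
For large $C_0$, we get $v\in\mathcal K$ with probability at least $0.98$.

*The bags fill.* A sample is kept with probability $h$. Given that it is kept, $\langle\theta_0,x\rangle\sim\mathcal N(0,h^2)$, and its other coordinates remain independent standard Gaussians. The number of candidates for each bag is binomial with mean $n'h/(2p)\ge C_0k/2$. By a Chernoff bound, some bag is short with probability at most $pe^{-C_0k/16}\le0.02$.

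*Estimation.* Condition on the basis and on which samples are candidates for which bag. The noiseless labels in $B_j$ are then i.i.d. Bernoulli$(F_j(v))$. So $\hat F$ is unbiased, and
$$\mathbb E\|\hat F-F(v)\|^2\le Cp\big(k^{-1}+(k\varepsilon)^{-2}\big).$$
By (19), $\|\hat v-v\|\le(8/M)\|\hat F-F(v)\|$. Moreover, $\angle(\hat\theta,\theta)\le h\|\hat v-v\|$. Markov's inequality, with failure probability $0.02$, completes the proof. ∎

### D.2 Proof of Theorem 5.2

If $\varepsilon^{-2}\le d/\log d$, the result follows from Theorem 2.3. Assume from now on that $\varepsilon^{-2}>d/\log d$, and note that $d/\log d\ge\log d$. Let $C_1$ be a large constant.

*Large samples.* Let $k=\lceil\varepsilon^{-2}\rceil$, and suppose that $h=C_1dk/n\le1$. Apply Theorem 2.3 to half of the samples. With probability at least $0.96$, it returns $\theta_0$ with $\angle(\theta_0,\theta)\le h/C_0$. Lemma 5.1 applies to the other half and gives error at most $Ch\varepsilon\sqrt{d/\log d}\le Cr_*$.

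*Small samples.* Suppose instead that $n<C_1d\lceil\varepsilon^{-2}\rceil$. We may assume $r_*\le c_1$ for a small constant $c_1$, since the claim is otherwise trivial. Then
$$\frac nd\ge\frac1{c_1\varepsilon}\sqrt{\frac d{\log d}}\ge\frac d{c_1\log d}.\tag{20}$$
It suffices to find $\theta_0$ within angle $1/C_0$ of $\theta$, with probability $0.96$, from half of the samples in one round. We can then apply Lemma 5.1 with $h=1$ and $k=\lfloor n/(2C_0d)\rfloor$. Here $k\le C\varepsilon^{-2}$, so the error is at most $C\sqrt{d/\log d}/(k\varepsilon)\le Cr_*$.

We obtain $\theta_0$ from a bagged version of the averaging estimator [23]. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$, and write $x_j,\theta_j$ for coordinates in this basis. Let $\mathcal C_j=\{x:x_j=\|x\|_\infty\}$ and $M'=\mathbb E\|x\|_\infty\asymp\sqrt{\log d}$. Define
$$m=\sum_jm_je_j,\qquad m_j=\Pr\big(f_\theta(x)=1\mid x\in\mathcal C_j\big)-\tfrac12 .$$

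For fixed $x$, the average of $\sum_j\mathbf 1\{x\in\mathcal C_j\}e_j$ over the basis is the vector of length $M'/(2\,\mathbb E\|x\|)$ in the direction of $x$. Each cell has probability $1/(2d)$, and $\mathbb E[(f_\theta(x)-\frac12)x]=\phi(0)\theta$. Therefore
$$\mathbb Em=\frac{d\,M'\phi(0)}{(\mathbb E\|x\|)^2}\,\theta,\qquad\|\mathbb Em\|\ge\phi(0)M' .$$

Next we bound $\|m\|$. Given $x\in\mathcal C_j$ and the value of $x_j$, the variable $Y=\sum_{l\ne j}\theta_lx_l$ is symmetric and log-concave. Its variance is at least $c(1-\theta_j^2)\min\{1,x_j^2\}$. A log-concave density is bounded by the reciprocal of its standard deviation. For $\theta_j^2\le1/2$, it follows that
$$|m_j|=\tfrac12\Pr\big(|Y|\le|\theta_j|x_j\mid x\in\mathcal C_j\big)\le CM'|\theta_j| .$$
The same bound is trivial for $\theta_j^2>1/2$. Hence $\|m\|\le CM'$.

Split the first half of the samples into $K$ nearly equal parts, each with its own random basis. In each part, take one bag of size $k'=\lfloor n/(20Kd)\rfloor$ from each cell. Estimate the cell probabilities as in step 4 of Algorithm 1, and let $\hat m$ be the average of the $K$ resulting estimates of $m$.

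The event that all bags fill is independent of the bases. Conditional on this event, (20) gives
$$\mathbb E\|\hat m-\mathbb Em\|^2\le\frac{CM'^2}K+Cd\left(\frac1{k'}+\frac1{(k'\varepsilon)^2}\right)\le CM'^2\left(\frac1K+K^2c_1\right).$$
Choose the constant $K$ large, and then $c_1$ small. By (20) and a Chernoff bound, all bags fill with probability at least $0.98$. By Markov's inequality, $\theta_0=\hat m/\|\hat m\|$ is then within angle $1/C_0$ of $\theta$ with probability at least $0.98$. ∎
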